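# Competitive Monitoring of Nearly Factored Belief States

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitoring algorithm that stores a product distribution can be no more accurate than the best product approximation to the true belief state. We ask whether it can be nearly that accurate. For noisy dynamic Bayesian networks of bounded degree, with local sensors, we show that it can whenever the network is a lattice, is planar, or more generally admits a suitable cover by small patches. A deterministic algorithm, using linear time per step, stays within a constant factor of the optimal relative entropy error. The factor depends neither on the number of subprocesses nor on the horizon, and the interactions need not be weak. The Boyen–Koller algorithm has no such guarantee: on a ring, evidence can hold its error linear in the size of the network while the optimal error is exponentially small. The restriction on the network cannot be dropped either. If one-way functions exist, no efficient algorithm has such a guarantee on all networks of bounded degree.

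## 1 Introduction

To monitor a stochastic system is to maintain a *belief state*, the distribution of its current state given the evidence so far. For a system made of $N$ subprocesses, this distribution has exponentially many entries. Boyen and Koller [2] proposed storing only a product of marginals, and projecting back onto the products after each update. They showed that noise contracts relative entropy, so that the expected error is at most $\varepsilon/\gamma^*$. Here $\gamma^*$ is a contraction rate, and $\varepsilon$ bounds the increase in error caused by one projection.

The quantity $\varepsilon$ involves the beliefs of the algorithm as well as the true ones. The usual reason for choosing a factored representation, however, concerns the process alone: we expect its true belief state to be nearly a product. The subprocesses may interact weakly. They may interact strongly but be well observed. The dynamics may scramble the state while nearly preserving a product distribution. Different explanations may apply in different places and at different times.

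Let $\varepsilon_t$ be the expected relative entropy from the true belief state at time $t$ to the nearest product. This is the error of an oracle that performs exact inference and factors only its answer. It is natural to ask whether we can compete with this oracle. *If a good factored belief state exists at all times, can we track it?*

Contraction does not settle the matter, because projection can move two distributions apart. We show that it can do so only to the extent that the approximate distribution is correlated before it is projected. An algorithm can test this condition locally, and when the test fails, it can move to a nearby belief state that passes. If the true belief state is nearly factored, then the true marginals pass the test almost everywhere, so this repair does little harm. The resulting algorithm uses $O(N)$ operations per step, and its expected error at time $t$ is at most

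$$C\sum_{s\le t}2^{-(t-s)/L}\,\varepsilon_s ,$$

where $C$ and $L$ are independent of $N$ and $t$ (Theorem 8). This holds at every positive noise level, on lattices, trees and planar networks of bounded degree, among others. To our knowledge, it is the first guarantee that matches the best factored belief state up to a factor independent of the dimension.

Two lower bounds explain the form of this result. Without repair, factored monitoring can have error $N/7$ on a ring for which $\varepsilon_t=2^{-\Omega(N)}$ at all times (Theorem 10). Evidence is responsible, since no repair is needed in the absence of sensors. On networks built from expanders, assuming one-way functions, every efficient algorithm can lose a factor of $N^{1-\delta}$ (Theorem 12).

## 2 Basic framework

We consider a set $V$ of $N$ subprocesses, which we call *sites*. Site $v$ has a finite state space $\mathcal X_v$, a set of parents $\mathrm{pa}(v)\subseteq V$, and a sensor with finitely many possible responses. Given the state $X^t$, the next states $X_v^{t+1}$ and the responses $Y_v^t$ are drawn independently from $\mathcal T_v[\,\cdot\mid X^t_{\mathrm{pa}(v)}]$ and $\mathcal O_v[\,\cdot\mid X_v^t]$. We fix $\Delta\ge1$ and $0<\gamma\le 1/2$, and assume that:

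- each site has at most $\Delta$ parents and at most $\Delta$ children;
- each entry of each table $\mathcal T_v$ is at least $\gamma$.

In particular, $|\mathcal X_v|\le1/\gamma$. The sensor tables and the initial distribution are arbitrary.

For a distribution $\mu$, we write $\mu|_A$ for its marginal on $A$, $\mu_v$ for its marginal at $v$, and $\Pi\mu=\bigotimes_v\mu_v$. We write $\mu\mathcal T$ and $\mu\mathcal O$ for the induced distributions of the next state and of the responses, and $\mu^y$ for the result of conditioning on responses $y$. If $\mu$ is a product, so is $\mu^y$. Relative entropy is denoted by $D[\mu\|\nu]$.

**Definition 1** The *belief state* at time $t$ is $\sigma_t=P[X^t\in\cdot\mid Y^{<t}]$. With $\pi_t=\Pi\sigma_t$, the *optimal error* at time $t$ is
$$\varepsilon_t=E\,D[\sigma_t\|\pi_t].\qquad\square$$

Thus $\sigma_t$ is the prior belief state of [2]. The corresponding factored update is
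$$F(\psi,y)=\Pi(\psi^y\mathcal T).$$
This is exactly the Boyen–Koller update if each response is assigned to the time slice after the state it measures. The factored frontier algorithm [10] and the block filter [14] use the same update. Its marginal at $v$ depends only on $\psi$ and $y$ at the parents of $v$.

We call a product *regular* if every entry of every marginal is at least $\gamma$. All values of $F$ are regular, as is $\pi_t$ for $t\ge1$. For products on the same sites, let
$$d(\varphi,\psi)^2=\sum_v\|\varphi_v-\psi_v\|_1^2 .$$
We use the chain rule, convexity and data processing freely, along with the following standard properties [5, 8].

**Fact 1** *Let $\varphi,\psi$ be products and let $\mu,\nu$ be arbitrary distributions.*

*(a) $E_{y\sim\mu\mathcal O}\,D[\mu^y\|\nu^y]\le D[\mu\|\nu]$.*

*(b) $D[\mu\|\psi]=D[\mu\|\Pi\mu]+D[\Pi\mu\|\psi]$.*

*(c) (Shearer's inequality.) If weights $w_B\ge0$ satisfy $\sum_{B\ni v}w_B\le s$ for every $v$, then $\sum_Bw_B\,D[\mu|_B\,\|\,\psi|_B]\le s\,D[\mu\|\psi]$.*

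*(d) Both $\frac12\|\mu-\nu\|_1^2$ and $\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$ are at most $D[\mu\|\nu]$. Also $\frac12d(\varphi,\psi)^2\le D[\varphi\|\psi]$, and $D[\varphi\|\psi]\le d(\varphi,\psi)^2/\gamma$ if $\psi$ is regular.*

By (b), every algorithm that outputs a product has expected error at least $\varepsilon_t$. By (a), an upper bound on the error of the prior belief state also bounds the error of the posterior.

We also need a crude bound on the growth of errors. Let $\Lambda=2\Delta/\gamma$.

**Lemma 2** *For regular products $\varphi,\psi$ on a set containing $\mathrm{pa}(A)$, and any responses $y$,*
$$d(\varphi^y,\psi^y)\le\tfrac2\gamma\,d(\varphi,\psi),\qquad d\big(F(\varphi,y)|_A,\,F(\psi,y)|_A\big)\le\Lambda\, d(\varphi,\psi).$$

**Proof** Scale the likelihood of $y_u$ to have maximum 1. Its mean under $\psi_u$ is then at least $\gamma$, so normalization gives $\|\varphi_u^y-\psi_u^y\|_1\le\frac2\gamma\|\varphi_u-\psi_u\|_1$. The $L_1$ distance between the updated marginals at $v$ is at most the sum of these distances over $u\in\mathrm{pa}(v)$. Square, apply Cauchy–Schwarz, and sum over $v\in A$. ∎

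## 3 Contraction with projection

An update consists of conditioning, propagation and projection. Fact 1(a) handles the first. For the second, we use a form of Theorem 5 of [2], which has a short proof under our noise assumption.

**Lemma 3** *If $\mu$ is a distribution and $\psi$ is a product on a set containing $\mathrm{pa}(A)$, then*
$$D\big[(\mu\mathcal T)|_A\,\big\|\,(\psi\mathcal T)|_A\big]\le(1-\gamma^\Delta)\,D[\mu\|\psi].$$

**Proof** Each $\mathcal T_v$ is a mixture of the uniform distribution, with weight $\gamma$, and another table. Let $S\subseteq A$ be the random set of sites that use the other table. Given $S$, the new state depends on the old one only through $\mathrm{pa}(S)$. The left side is therefore at most $E_S\,D[\mu|_{\mathrm{pa}(S)}\,\|\,\psi|_{\mathrm{pa}(S)}]$. Each site lies in $\mathrm{pa}(S)$ with probability at most $1-\gamma^\Delta$, so Fact 1(c) applies. ∎

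Projection cannot increase $D[\mu\|\nu]$ when $\nu$ is a product. We need to know what happens when $\nu$ is only close to one. An additive error term would leave our algorithm with an error floor. Fortunately, the loss is proportional to the squared distance that we are trying to contract.

**Lemma 4** *Let $\mu,\nu$ be distributions on at most $K$ sites, with $\Pi\mu$ and $\Pi\nu$ regular. Then*
$$D[\Pi\mu\|\Pi\nu]\le D[\mu\|\nu]+(2/\gamma)^K\,\|\nu-\Pi\nu\|_1\;d(\Pi\mu,\Pi\nu)^2 .$$

**Proof** Let $h_v=\mu_v/\nu_v-1$ and $H=\prod_v(1+h_v)$. By Jensen's inequality,
$$D[\Pi\mu\|\Pi\nu]=E_\mu\ln H\le D[\mu\|\nu]+\ln E_\nu H .$$
Each $h_v$ has mean zero under both $\nu$ and $\Pi\nu$. Hence
$$\ln E_\nu H\le E_\nu H-1=\sum_{|S|\ge2}(E_\nu-E_{\Pi\nu})\prod_{v\in S}h_v .$$
Since $|h_v|\le\min\{1,d(\Pi\mu,\Pi\nu)\}/\gamma$, each product is at most $\gamma^{-K}d(\Pi\mu,\Pi\nu)^2$ in absolute value. There are at most $2^K$ products. ∎

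The factor $(2/\gamma)^K$ confines this argument to bounded parts of the network.

**Definition 2** A *patch* of depth $L$ is a sequence of sets $A_0\supseteq\dots\supseteq A_L$ with $A_{k-1}=A_k\cup\mathrm{pa}(A_k)$. Its *core* is $A_L$ and its *base* is $A_0$. Let $\xi$ be a regular product on the base, and let $y=(y^0,\dots,y^{L-1})$, where $y^k$ consists of responses on $A_k$. The *run* from $\xi_0=\xi$ is given by
$$\hat\xi_{k+1}=(\xi_k^{\,y^k}\mathcal T)|_{A_{k+1}},\qquad\xi_{k+1}=\Pi\hat\xi_{k+1}.$$
The correlation that it discards is $e(\xi,y)=\sum_{k=1}^L\|\hat\xi_k-\xi_k\|_1$.

Let $\lambda_v$ be the response distribution of site $v$ when its state is uniform, and let $\lambda$ be the corresponding product distribution on $y$. The *defect* of $\xi$ is
$$\mathcal E(\xi)=E_{y\sim\lambda}\,e(\xi,y).\qquad\square$$

A run agrees, on the sets $A_k$, with repeated application of $F$ to the whole network. The defect can be computed from $\xi$ and the tables in the patch, before any of the responses arrive.

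Suppose that $|A_0|\le K$. By Lemma 2, changing $\xi$ to $\xi'$ moves each $\hat\xi_k$ and each $\xi_k$ by at most $\sqrt K\Lambda^Ld(\xi,\xi')$ in $L_1$. Therefore
$$|\mathcal E(\xi)-\mathcal E(\xi')|\le C_1\,d(\xi,\xi'),\qquad C_1=2L\sqrt K\Lambda^L. \tag{1}$$

Let $Q_\varphi$ be the distribution of $y$ predicted by the run from $\varphi$: given the earlier responses, $y^k$ is drawn from $\varphi_k\mathcal O$. We can now show that a run of small defect approaches any other run whose predictions are correct.

**Theorem 5** *Let $C_2=2(2/\gamma)^K\Lambda^{2L}\gamma^{-KL}$. For all regular products $\varphi,\xi$ on the base,*
$$E_{y\sim Q_\varphi}\,d(\varphi_L,\xi_L)^2\le\Big(\tfrac2\gamma(1-\gamma^\Delta)^L+C_2\,\mathcal E(\xi)\Big)\,d(\varphi,\xi)^2 .$$

**Proof** Lemmas 2, 3 and 4 give
$$D[\varphi_{k+1}\|\xi_{k+1}]\le(1-\gamma^\Delta)\,D[\varphi_k^{\,y^k}\|\xi_k^{\,y^k}]+(2/\gamma)^K\Lambda^{2L}\,\|\hat\xi_{k+1}-\xi_{k+1}\|_1\,d(\varphi,\xi)^2 .$$
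Take expectations under $Q_\varphi$, use Fact 1(a), and iterate:
$$E\,D[\varphi_L\|\xi_L]\le(1-\gamma^\Delta)^LD[\varphi\|\xi]+(2/\gamma)^K\Lambda^{2L}\,d(\varphi,\xi)^2\,E\,e(\xi,y).$$
Every response distribution at $v$ is at most $|\mathcal X_v|\lambda_v\le\lambda_v/\gamma$. Thus $Q_\varphi\le\gamma^{-KL}\lambda$, and $E\,e(\xi,y)\le\gamma^{-KL}\mathcal E(\xi)$. Fact 1(d) completes the proof. ∎

## 4 Competitive monitoring

We now apply Theorem 5 to a collection of patches. An error at one site is seen by every patch whose base contains it, so the contraction must make up for the overlap.

### 4.1 Covers

**Definition 3** An *$(L,m,K)$-cover* is a collection of patches of depth $L$ whose cores partition $V$, such that each base has at most $K$ sites and each site lies in at most $m$ bases. It is *adequate* if
$$288\,m\,(1-\gamma^\Delta)^L\le\gamma.\qquad\square$$

Join each site to its parents by undirected edges. For every $\gamma$ and $\Delta$, the following classes of graphs have adequate covers with parameters independent of $N$.

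*Subexponential growth.* Suppose that balls of radius $L$ have at most $b(L)=e^{o(L)}$ sites, as in chains, rings and lattices of any fixed dimension. Singleton cores give $m=K=b(L)$, which is adequate for large $L$.

*Excluded minors.* This case includes trees, graphs of bounded treewidth and planar graphs. Bonamy et al. [1] prove that for each proper minor-closed class there is a function $f$ with the following property. For every $\ell$, each graph in the class can be partitioned into sets of diameter at most $f(\ell)$ in the graph metric, and the sets can be given three colors so that sets of the same color are more than $\ell$ apart. Take $\ell=2L$ and use these sets as cores. Then $m=3$, and $K$ is bounded because the degrees are.

### 4.2 Monitoring with repair

Fix an adequate cover, and set
$$\tau=\frac1{144\,m\,C_2},\qquad\zeta=\frac{\tau}{2C_1}.$$
A regular product on a base *passes* if its defect is at most $\tau$. For such a product, the factor in Theorem 5 is at most $1/(72m)$.

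For each patch, fix a finite $\zeta$-net, in the metric $d$, of the regular products on its base. To *repair* a product that does not pass, we replace it by the nearest passing point of the net. If the product passes, or if no point of the net does, we leave it unchanged.

The algorithm starts with $\psi_0=\pi_0$ and $\psi_1=F(\pi_0,Y^0)$. At each time $t=1,\,1+L,\,1+2L,\dots$ it proceeds as follows.

1. For each patch $P$, repair the restriction of $\psi_t$ to its base, obtaining $\xi^P$.
2. For $0<k<L$, output $\psi_{t+k}=F(\psi_{t+k-1},Y^{t+k-1})$.
3. In each patch, run from $\xi^P$ with the responses $Y^t,\dots,Y^{t+L-1}$. Output $\psi_{t+L}=\bigotimes_P\xi^P_L$.

The net has a fixed resolution, however small the optimal error may be. This does no harm, because a belief state is rounded only when it is already wrong by more than that resolution.

**Lemma 6** *Let $\pi,\psi$ be regular products on a base, with $\mathcal E(\pi)\le\tau/2$. Then the repair $\xi$ of $\psi$ passes, and $d(\pi,\xi)\le3\,d(\pi,\psi)$.*

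**Proof** If $\psi$ passes, then $\xi=\psi$. By (1), every regular product within $\zeta$ of $\pi$ passes. So if $\psi$ fails, then $d(\pi,\psi)>\zeta$, and the net has a passing point $\pi^*$ within $\zeta$ of $\pi$. Hence $d(\xi,\psi)\le d(\pi^*,\psi)\le2\,d(\pi,\psi)$. ∎

### 4.3 Error analysis

In this subsection, $C$ denotes a constant that depends only on $\gamma,\Delta,L,m,K$ and may change from line to line.

We compare the algorithm with a factored computation restarted from the true marginals. Fix $t\ge1$, and define, on the whole network,
$$\varphi_0=\pi_t,\qquad\varphi_{k+1}=F(\varphi_k,Y^{t+k}).$$
Write $\bar\varepsilon_k=\varepsilon_t+\dots+\varepsilon_{t+k}$. For a patch $P$, let $\mathcal E_P$ be the defect of $\pi_t$ on its base. Let $Q_P$ be the response distribution predicted by the run from $\pi_t$, and let $R_P$ be the true distribution of the same responses given $Y^{<t}$.

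The next lemma says that, up to the optimal error, the restarted computation is accurate, has no defect, and predicts the responses correctly.

**Lemma 7** *For $0\le k\le L$:*

*(a) $E\,d(\pi_{t+k},\varphi_k)^2\le C\bar\varepsilon_k$ and $E\,D[\sigma_{t+k}\|\varphi_k]\le C\bar\varepsilon_k$;*

*(b) $\sum_PE\,\mathcal E_P^2\le C\bar\varepsilon_L$;*

*(c) $\sum_PE\,D[R_P\|Q_P]\le C\bar\varepsilon_L$.*

**Proof** (a) Let $s\ge0$. The marginals at $v$ of $\pi_{s+1}$ and $F(\pi_s,Y^s)$ are obtained by applying $\mathcal T_v$ to the marginals on $\mathrm{pa}(v)$ of $\sigma_s^{Y^s}$ and $\pi_s^{Y^s}$. Data processing and Fact 1(d), (c), (a) give
$$E\,d\big(\pi_{s+1},F(\pi_s,Y^s)\big)^2\le2\Delta\,E\,D[\sigma_s^{Y^s}\|\pi_s^{Y^s}]\le2\Delta\,\varepsilon_s. \tag{2}$$
The first claim follows by induction on $k$, using Lemma 2 and the triangle inequality. The second follows from the first by Fact 1(b), (d).

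(b) Let $e_P$ be the correlation discarded by the run from $\pi_t$ in $P$, under the actual responses. For $s\ge1$, conditionally on $X^{s-1}$ and $Y^{<s}$, the responses $Y^s_v$ are independent, with distributions at least $\gamma\lambda_v$. Thus $R_P\ge\gamma^{KL}\lambda$, which gives
$$\mathcal E_P\le\gamma^{-KL}\,E[e_P\mid Y^{<t}].$$
By Jensen's inequality, it suffices to bound $\sum_PE\,e_P^2$.

Recall that $\sigma_{t+k+1}=\sigma_{t+k}^{Y^{t+k}}\mathcal T$. Inserting this distribution between the unprojected and projected terms of the run, we obtain
$$e_P\le\sum_{k<L}\Big(\big\|(\sigma_{t+k}^{Y^{t+k}}-\varphi_k^{Y^{t+k}})|_{A_0}\big\|_1+\big\|(\sigma_{t+k+1}-\varphi_{k+1})|_{A_0}\big\|_1\Big).$$
By Cauchy–Schwarz and Fact 1(d), (c),
$$\sum_Pe_P^2\le4Lm\sum_{k<L}\Big(D[\sigma_{t+k}^{Y^{t+k}}\|\varphi_k^{Y^{t+k}}]+D[\sigma_{t+k+1}\|\varphi_{k+1}]\Big).$$
Take expectations, and apply Fact 1(a) and part (a).

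(c) Condition on $Y^{<t}$ and on the responses $y^0,\dots,y^{k-1}$ in the patch. Under $Q_P$, the next responses have distribution $(\varphi_k\mathcal O)|_{A_k}$, which is determined by this information. Under $R_P$, their distribution is the conditional expectation of $(\sigma_{t+k}\mathcal O)|_{A_k}$. The chain rule, convexity and data processing give
$$E\,D[R_P\|Q_P]\le\sum_{k<L}E\,D[\sigma_{t+k}|_{A_0}\,\|\,\varphi_k|_{A_0}].$$
Sum over $P$, using Fact 1(c) and part (a). ∎

We can now prove our main result.

**Theorem 8** *Given an adequate $(L,m,K)$-cover and the initial marginals, monitoring with repair satisfies, for every $t$,*
$$E\,D[\sigma_t\|\psi_t]\le C\sum_{s=0}^t2^{-(t-s)/L}\,\varepsilon_s ,$$
*where $C$ depends only on $\gamma,\Delta,L,m,K$. The algorithm uses $O(N)$ memory and $O(N)$ arithmetic operations per step, with constants depending only on these parameters and the number of responses per sensor.*

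**Proof** There are at most $N$ patches. Each has a net of bounded size and a bounded number of response sequences, which gives the resource bounds.

Let $a_t=E\,d(\pi_t,\psi_t)^2$, and let $t$ be a repair time. For each patch, let $f_P=d(\varphi_L|_{A_L},\xi_L^P)^2$, so that $0\le f_P\le4K$. By Lemma 7(a),
$$a_{t+L}\le C\bar\varepsilon_L+2\sum_PE\,f_P. \tag{3}$$

Condition on $Y^{<t}$. This fixes $\pi_t$ and $\xi^P$, so $f_P$ becomes a function of the responses in the patch. The pointwise inequality $R_P\le2Q_P+2(\sqrt{R_P}-\sqrt{Q_P})^2$ and Fact 1(d) give
$$E_{R_P}f_P\le2\,E_{Q_P}f_P+8K\,D[R_P\|Q_P]. \tag{4}$$
If $\mathcal E_P\le\tau/2$, we bound $E_{Q_P}f_P$ by Lemma 6 and Theorem 5. Otherwise we bound it by $4K$. In both cases,
$$E_{Q_P}f_P\le\frac9{72m}\,d(\pi_t|_{A_0},\psi_t|_{A_0})^2+\frac{16K}{\tau^2}\,\mathcal E_P^2. \tag{5}$$

Each site lies in at most $m$ bases. Combining (3), (4) and (5) with Lemma 7(b), (c) therefore yields
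$$a_{t+L}\le\tfrac12a_t+C\bar\varepsilon_L .$$
For $0<k<L$, Lemmas 2 and 7(a) give $a_{t+k}\le C(a_t+\bar\varepsilon_k)$. Also, $a_1\le2\Delta\varepsilon_0$ by (2). Iterating shows that $a_t\le C\sum_{s\le t}2^{-(t-s)/L}\varepsilon_s$ for all $t\ge1$. Finally, $E\,D[\sigma_t\|\psi_t]\le\varepsilon_t+a_t/\gamma$ by Fact 1(b), (d), and the error at time 0 is $\varepsilon_0$. ∎

Over any horizon, both the largest and the total expected error are thus within a constant factor of those of the oracle. The bound has no additive term. For example, if correlations are confined to a bounded number of sites, the error over the *entire* network is bounded, however large the network is. If correlations are large for a while and then subside, the algorithm recovers exponentially fast.

When there is no evidence, the repair step can be omitted.

**Corollary 9** *If there are no sensors and an adequate cover exists, then iterating $F$ from $\pi_0$ satisfies the error bound of Theorem 8.*

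**Proof** The distribution $Q_\varphi$ is now trivial for every $\varphi$. When $\mathcal E_P\le\tau/2$, we may therefore apply Theorem 5 with the roles reversed, taking $\varphi=\psi_t|_{A_0}$ and $\xi=\pi_t|_{A_0}$. This gives (5) without repair. The rest of the proof is unchanged. ∎

## 5 Lower bounds

Theorem 8 modifies the standard algorithm and restricts the network. We now show that it becomes false if either change is undone. We write $B(p)$ for the Bernoulli distribution with mean $p$.

### 5.1 Monitoring without repair

One may project either before or after conditioning. In terms of posterior belief states, starting from $\tilde\psi_0=\sigma_0^{Y^0}$, the two procedures are
$$\tilde\psi_t=\big(\Pi(\tilde\psi_{t-1}\mathcal T)\big)^{Y^t}\qquad\text{and}\qquad\tilde\psi_t=\Pi\big((\tilde\psi_{t-1}\mathcal T)^{Y^t}\big).$$
The first is the iteration of $F$, and the second is the procedure as stated in [2].

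Our example defeats both. It has a response that is common and says nothing about the hidden state. Under a certain false belief, however, this response looks rare and highly informative, and the conclusion drawn from it renews the false belief.

**Theorem 10** *There are constants $\gamma,C_0>0$ with the following property. For every $n\ge3$ and $2^{-n}\le\rho\le1/2$, there is a process on a ring of $n$ identical cells, with $N=7n$, $\Delta=6$ and a product initial distribution, such that $\varepsilon_t\le C_0\rho N$ for all $t$, while both procedures satisfy*
$$E\,D[\sigma_t^{Y^t}\|\tilde\psi_t]\ge N/7\qquad\text{for all }t\ge\lceil1/\rho\rceil+1 .$$

**Proof** Set $\kappa=10^{-5}$, $\alpha=\kappa/10$, $\eta=\alpha^4$, $u=\eta^4/2$ and $M=\lceil u^{-2}\rceil$.

*The process.* Each cell $i\in\mathbb Z_n$ has seven sites.

- A *source* is drawn uniformly from $\mathbb Z_M$ at each step. Its sensor is blank with probability $\rho$, and otherwise shows its value.
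- Four unobserved *copies* take the previous value of the source, plus independent noise. The noise has full support, and two samples of it differ with probability exactly $\alpha$. The copies form two pairs.
- Two *relays*, one for each pair, hold five bits each: four *wires* and a *flag*. The sensor shows the flag. One wire goes to each of the four relays in cells $i$ and $i+1$.

A relay is *triggered* if one of its four incoming wires is 1, or if the copies in its pair differ. Its next state is drawn from $\nu_1$ if it is triggered, and from $\nu_0$ otherwise.

Let $\omega=B(\alpha)^{\otimes4}$ and $\nu=\omega\otimes B(1-\kappa)$. Under $\nu_1$, the flag is 1 with probability $\eta$. Given flag 0, the wires have distribution $\omega$. Given flag 1, they have distribution $(1-u/2)\delta_{1111}+(u/2)\omega$. Since $\omega(1111)=\eta$, we have $\nu_1\le\nu/\kappa$. Put
$$\beta=1-(1-\alpha)^5\le\kappa/2,\qquad\nu_0=\frac{\nu-\beta\nu_1}{1-\beta}\ge\frac\nu2 .$$
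All transition probabilities are positive constants. Under either $\nu_0$ or $\nu_1$, each flag value has probability at least $\eta$. Initially all sites are independent: the sources are uniform, the copies are samples of the noise, and the relays have distribution $\nu$.

*The true belief state.* We claim that under $\sigma_t$ the sources, the groups of four copies, and the relays are mutually independent, and that each relay has distribution $\nu$. Suppose this holds at time $t$. After conditioning on $Y^t$, the wires and the indicators of differing pairs are independent $B(\alpha)$ bits, independent also of the sources. Each such bit is read by exactly one relay. The next relay states are therefore independent, with distribution $\beta\nu_1+(1-\beta)\nu_0=\nu$. The next copies depend only on the sources, and the next sources are fresh. This proves the claim.

The only correlations are thus among copies whose source was blank, so $\varepsilon_t\le4n\rho\ln M$. Moreover, all flags at all times are independent $B(1-\kappa)$ bits, independent of the blanks.

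*The approximate belief state.* Call a relay *convinced* at time $t$ if $\tilde\psi_t$ gives its wires probability at least $1-u$ of being $1111$. Call $(i,t)$ *convinced* if both relays of cell $i$ are, and *open* if both their flags are 1. We claim that an open $(i,t)$ is convinced in each of two cases:

1. $(i,t-1)$ or $(i-1,t-1)$ is convinced;
2. the source of cell $i$ was blank at time $t-2$.

Let $v$ be a relay of cell $i$. In case 1, let $\mathcal B$ be the event that neither relay of the convinced cell has wires $1111$. In case 2, the copies are independent and uniform under $\tilde\psi_{t-1}$, and we let $\mathcal B$ be the event that the pair belonging to $v$ agrees. In both cases $\mathcal B$ concerns two sites, $\tilde\psi_{t-1}(\mathcal B)\le u^2$, and $v$ is triggered outside $\mathcal B$.

These two sites have at most four children in all. Changing their states therefore changes the likelihood of any subset of the responses at time $t$ by a factor of at most $\eta^{-4}$. The first procedure conditions the marginal at $v$ on one response, and the second on all of them. Since $\tilde\psi_{t-1}$ is a product, $\mathcal B$ has conditional probability at most $u^2\eta^{-4}=u/2$ under both. Outside $\mathcal B$, given flag 1, the wires of $v$ differ from $1111$ with probability at most $u/2$. Hence $v$ is convinced.

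*Persistence.* Let $T=\lceil1/\rho\rceil\le2^n$, and fix $(i,t)$ with $t\ge T+1$. A *path* is a sequence of open cells in which $(j,s)$ is followed by $(j,s-1)$ or $(j-1,s-1)$. We use the contour argument of oriented percolation [6] to show that $(i,t)$ starts a path of $T$ cells with probability at least $19/20$.

Draw the cell $(i-j,t-k)$ as the diamond $|x-(2j-k)|+|y-k|\le1$, with $x$ taken modulo $2n$. As $j$ and $k$ range over the integers, the diamonds tile a cylinder, and paths move across upper sides. Suppose that $(i,t)$ is open but starts no path of $T$ cells. Let $W$ be the set of diamonds that it reaches. Among the remaining diamonds, let $U$ be the component, under sharing of sides, that contains all high rows. Both $U$ and its complement are connected, so the sides between $W$ and $U$ form a simple closed curve. Let $\ell$ be its length, and orient it with $W$ on its left.

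Upper sides of $W$ are traversed leftwards, and lower sides rightwards. The curve either has zero net displacement or winds once leftwards around the cylinder. At least $\ell/2$ of its sides are therefore upper sides. Across each of these lies a cell that is not open, and each such cell is counted at most twice. A given curve thus occurs with probability at most $(2\kappa)^{\ell/4}\le12^{-\ell}$.

A curve that does not wind contains the lower sides of the starting diamond, so there are at most $3^\ell$ of these. A winding curve has $\ell\ge2n$, and there are at most $4nT3^\ell$ of these. The probability that there is no path of $T$ cells is at most
$$2\kappa+\sum_{\ell\ge4}4^{-\ell}+4n2^n\sum_{\ell\ge2n}4^{-\ell}<\frac1{20}.$$

When such a path exists, choose one using the flags alone. With probability $1-(1-\rho)^T\ge1-1/e$, case 2 applies to one of its cells. Case 1 then carries the conviction to $(i,t)$. Hence $(i,t)$ is convinced with probability greater than $1/2$.

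The true posterior probability of $1111$ is $\alpha^4$, so the relative entropy at each convinced relay exceeds 1, by Fact 1(d). By Fact 1(c), the total expected error is at least $n$. ∎

With $\rho=2^{-n}$, the standard algorithm eventually has linear error. By Theorem 8, monitoring with repair has exponentially small error on the same process at all times.

### 5.2 Monitoring on expanders

On networks with small covers, a mistake about a nearly factored belief state can be made to fade. On expanders, the process itself can spread one bit over the whole network while creating almost no correlation. An algorithm that misses this bit is then wrong everywhere.

The construction uses a noisy majority gate, corrected so that it doubles a supply of independent samples from either of two distributions. Let $p_0=1/4$ and $p_1=3/4$.

**Lemma 11** *There are an integer $r$ and a function $g:\{0,1\}^r\to[1/8,7/8]$ with the following property. Let $q\ge200r^4$ be a multiple of $r$, and let $k=\lfloor q/(200r^4)\rfloor$. One can connect $2q$ outputs to $q$ inputs, with $r$ parents per output and $2r$ children per input, so that the following holds for both $b=0$ and $b=1$. If the inputs $x$ have distribution $B(p_b)^{\otimes q}$, and each output $v$ is drawn independently from $B(g(x_{\mathrm{pa}(v)}))$, then the distribution of the outputs is within $2^{-k}$ of $B(p_b)^{\otimes2q}$ in $L_1$.*

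**Proof** *The gate.* Let $r$ be large and odd. For a symmetric function $f$ on $\{0,1\}^r$, let $G_f(p)=E_pf$ be its mean under $B(p)^{\otimes r}$. With $\partial_i$ denoting the discrete derivative, and $\partial_J=\prod_{i\in J}\partial_i$,
$$G_f^{(j)}(p)=\frac{r!}{(r-j)!}\,E_p[\partial_1\cdots\partial_jf],\qquad E_p[f\mid x_I]=\sum_{J\subseteq I}E_p[\partial_Jf]\prod_{i\in J}(x_i-p).$$

Take $f(x)=p_{\mathrm{maj}(x)}$. By Hoeffding's inequality, under $B(p_b)^{\otimes r}$ the majority differs from $b$ with probability $e^{-\Omega(r)}$, even if three inputs are fixed. The eight numbers $G_f(p_b)-p_b$ and $G_f^{(j)}(p_b)$, for $b\in\{0,1\}$ and $1\le j\le3$, are therefore $e^{-\Omega(r)}$ in absolute value. Hermite interpolation gives a polynomial $\sum_{j\le7}c_jp^j$ with these values and derivatives at $p_0$ and $p_1$, and with $|c_j|\le e^{-\Omega(r)}$.

Let $s_j(x)$ be the average of all products of $j$ distinct inputs, so that $0\le s_j\le1$ and $E_ps_j=p^j$. Set $g=f-\sum_jc_js_j$. For large $r$, its values lie in $[1/8,7/8]$. For both values of $b$, all $|I|\le3$ and all $x_I$,
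$$E_{p_b}[\,g-p_b\mid x_I]=0,\qquad E_{p_b}\big[\,|g-p_b|\;\big|\;x_I\big]\le\theta=e^{-\Omega(r)}. \tag{6}$$

*The graph.* We require every nonempty set of at most $k$ outputs to have a member that shares at most three parents with the rest of the set. Split the inputs into $r$ equal groups. Independently for each group, assign parents by a uniformly random $2r$-to-one map from the outputs onto the group.

If a set of $s\le k$ outputs violates the requirement, then at least $2s$ of its $rs$ parent choices repeat an earlier choice within the set. Each choice does so with conditional probability at most $2rs/(2q-s)\le2rs/q$. The probability of a violation is thus at most
$$\sum_{s=1}^k\binom{2q}s\binom{rs}{2s}\Big(\frac{2rs}q\Big)^{2s}\le\sum_{s=1}^k\Big(\frac{2e^3r^4s}q\Big)^s\le\sum_{s\ge1}4^{-s}<1 .$$
Fix a graph that meets the requirement.

*The outputs.* Put $h_v=g(x_{\mathrm{pa}(v)})-p_b$ and $h_S=\prod_{v\in S}h_v$. For $0<|S|\le k$, choose a member of $S$ with at most three shared parents, and average first over its other parents. By (6) and induction on $|S|$,
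$$E\,h_S=0,\qquad E\,|h_S|\le\theta^{|S|}.$$

Given $x$, the output distribution is $\bigotimes_v\big(B(p_b)+h_v\chi\big)$, where $\chi=\delta_1-\delta_0$ has $L_1$ norm 2. Expand this product over sets $S$ of outputs. The empty set contributes $B(p_b)^{\otimes2q}$, and the sets with $0<|S|<k$ contribute zero on average. Order the outputs, and group the remaining sets by their first $k$ elements $S'$. Within a group, the factors after the last element of $S'$ sum back to probability distributions, so the group has norm $2^k|h_{S'}|$. The distance is therefore at most
$$\binom{2q}k(2\theta)^k\le(1600\,e\,r^4\theta)^k\le2^{-k}$$
for large $r$. ∎

We now hide the bit $b$. We assume that there are one-way functions secure against circuits of polynomial size. By [7], there is then a polynomial-time generator $\mathrm{Gen}:\{0,1\}^n\to\{0,1\}^{2n}$ whose output on a uniform input cannot be distinguished from uniform, with non-negligible advantage, by such circuits.

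**Theorem 12** *Under this assumption, there is a constant $\Delta$ with the following property. For every $0<\delta<1$, there is a sequence of binary processes with $\gamma=1/8$ and $N\to\infty$, whose initial distributions are Bayesian networks of polynomial size, such that*
$$\varepsilon_0\le N^\delta,\qquad\sup_{t\ge1}\varepsilon_t\to0 .$$
*At a certain time $J=O(\log N)$, every polynomial-time algorithm that outputs a product has expected error at least $N/50$, for all large $N$ in the sequence. This holds even if the algorithm receives polynomial advice about the process.*

**Proof** Let $b$ be a fair bit. If $b=0$, let $Z$ be the output of $\mathrm{Gen}$ on a uniform input. If $b=1$, let $Z$ be uniform on $\{0,1\}^{2n}$. At time 0, a set of *seed* sites holds the wires of a polynomial-size circuit that samples $(b,Z)$. At later times these sites are independent and uniform. The only sensors show the sites that initially hold $Z$.

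The other sites form layers $0,\dots,J$, where layer $j$ has $2^jrn$ sites. Each layer after the first reads the preceding one as in Lemma 11, so $\Delta=2r$. At time 0, given the seed, these sites are independent, with distribution $B(p_b)$ in layer 0 and $B(p_0)$ elsewhere. At later times, layer 0 is drawn afresh from $B(p_0)$.

Take the least $J$ for which the seed and layer 0 together have at most $N^\delta$ sites. Then $N$ is polynomial in $n$, we have $\varepsilon_0\le N^\delta\ln2$, and for large $n$ the last layer has at least $N/3$ sites.

Let $t\ge1$. Given $b$, the layers at time $t$ are independent of each other, of the seed and of the past responses. By Lemma 11, the distribution of $X^t$ given $b$ and $Y^{<t}$ is within $J(J+1)2^{-\Omega(n)}$ of a product $\omega_{t,b}$. This product has marginals $B(p_b)$ on layer $t$, if there is one, $B(p_0)$ on the other layers, and $B(1/2)$ on the seed.

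Let $\hat b$ be 0 if $Z$ is in the range of $\mathrm{Gen}$, and 1 otherwise. Since $P[\hat b\ne b]\le2^{-n}$,
$$E\,\|\sigma_t-\omega_{t,\hat b}\|_1\le2^{-\Omega(n)} \tag{7}$$
uniformly in $t\ge1$. For $a\ge c>0$, we have $a\ln(a/c)\le(a-c)(1+\ln(a/c))$. All entries of $\omega_{t,\hat b}$ are at least $4^{-N}$, so $\varepsilon_t\le(1+N\ln4)\,2^{-\Omega(n)}$.

Finally, let $\bar\psi$ and $\bar\pi$ be the probability of a 1 at time $J$, averaged over the last layer, according to the algorithm and to $\sigma_J$ respectively. By (7), $E|\bar\pi-p_b|=o(1)$. The responses consist of $Z$ and independent uniform bits. Guessing that $b=1$ exactly when $\bar\psi>1/2$ must therefore fail with probability $1/2-o(1)$. Whenever it fails, $|\bar\psi-p_b|\ge1/4$. By Fact 1(c), (d) and convexity, the expected error is at least
$$\frac{2N}3\,E(\bar\pi-\bar\psi)^2\ge\frac{2N}3\Big(\frac1{32}-o(1)\Big)\ge\frac N{50}.\qquad∎$$

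## 6 Conclusion and extensions

We asked whether the existence of a good factored belief state is enough to make monitoring tractable. For noisy networks of bounded degree, the answer depends on the geometry. On lattices and planar networks, a local test and repair bring factored monitoring within a constant factor of the optimum. Without repair, the factor can be exponential in $N$. On general networks, assuming one-way functions, efficient algorithms cannot achieve a factor of $N^{1-\delta}$ for any fixed $\delta>0$.

Earlier analyses control the error through conditions on the interactions or on the steps of the algorithm. Boyen and Koller [2] assume a bound on the error added by each projection, and in [3] they relate projection error to quantitative notions of weak interaction. Pfeffer [12] studies approximately separable transitions. His experiments report the dependence in the true belief state alongside the monitoring error, and he bounds both for a separable system of two variables. Rebeschini and van Handel [14] obtain bounds uniform in time and dimension when the local transition densities are sufficiently close to constant. Rimella and Whiteley [15] give related bounds for factorial models in a restricted parameter region. These last two analyses provide local estimates that improve with the size of the blocks or neighborhoods used, which ours does not. In return, Theorem 8 holds at every positive noise level, and is optimal up to a constant on each instance.

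The closest work in mechanism is that of Marcovici and Taati [9]. They use entropy contraction to show that a noisy cellular automaton with an exactly product stationary distribution forgets its initial state exponentially fast, and they note that the argument extends to graphs of subexponential growth. Their setting has neither evidence nor projection. Theorem 10 shows that these two together create an obstruction that noise does not remove.

Our gate also shows that their conclusion does not extend to all groups. On the free group with generators $a_1,\dots,a_r$, let each $v$ apply $g$ to the parents $va_1,\dots,va_r$. The bipartite graph of inputs and outputs is a forest, so the proof of Lemma 11 gives $E\,h_S=0$ for every finite nonempty $S$. The product distributions with means $1/4$ and $3/4$ are therefore both stationary.

Several ingredients have classical sources. Lemma 4 uses the duality between entropy inequalities and expectations of products [4]. Restoring a bundle of noisy wires by majority gates goes back to von Neumann [16], and the use of expanders for this purpose to Pippenger [13]. Ornstein and Weiss [11] observed that a local map on a free group can double a supply of uniform bits. Lemma 11 requires one noisy map to do so for two distributions at once.

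There are several directions for further work. Our constants are at least exponential in $KL$, so Theorem 8 establishes how the error scales and does not yet give useful numerical bounds. We have not tested whether repair helps at practical patch sizes. Our benchmark is the prior belief state, whose correlations can exceed those of the posterior, and each of our sensors reads a single subprocess. We do not know whether either restriction can be removed. Finally, the experiments of [2] favor overlapping clusters. It would be valuable to compete in the same way with the best belief state that factors over a given junction tree.
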